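# STRONGLY ASYMPTOTICALLY OPTIMAL SAMPLING FOR MIXED SOBOLEV SPACES AND FOR SACKS–YLVISAKER FIELDS OF EQUAL ORDERS

Claude

*Autonomous unpublished manuscript*

Let $d\ge2$. For the periodic Hilbert spaces of mixed smoothness $s>1/2$, the same in each variable, we prove that $n$ function values attain the worst case error of $n$ optimal linear functionals up to a factor $1+o(1)$, both in $L_2$ and in the uniform norm. For tensor products of Sacks–Ylvisaker kernels of a common order, we obtain designs whose error covariance asymptotically matches that of the Karhunen–Loève truncation, uniformly over all eigenvalues. This fails if the orders differ and one of the smoother factors satisfies the usual boundary conditions. The proofs give no rate for the $o(1)$ terms.

*Key words and phrases.* Sampling numbers, mixed smoothness, hyperbolic cross, random fields, optimal designs.

**1. Introduction.** We ask how much is lost when a function of $d\ge2$ variables is recovered from $n$ of its values rather than from $n$ arbitrary linear functionals. We consider the worst case over a Sobolev ball and the mean square error for a random field.

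For the worst case, let $s>1/2$ and let $H^s$ be the space of functions on the torus $\mathbb T^d$ with finite norm

$$\|f\|_s^2=\sum_{\xi\in\mathbb Z^d}\omega(\xi)^{2s}|\hat f(\xi)|^2,\qquad \omega(\xi)=\prod_{i=1}^d\omega_i(\xi_i).$$

Here the $\omega_i$ are positive and even, and $|\xi|/\omega_i(\xi)\to\beta_i\in(0,\infty)$. The standard choice is $\max(1,|\xi|)$. The sampling number $g_n(L_q)$ is the least worst case $L_q$-error, on the unit ball, of a linear method using $n$ function values. The approximation number $a_n(L_q)\le g_n(L_q)$ is defined in the same way with $n$ continuous linear functionals.

For the mean square setting, let $K$ be the covariance kernel of a centered field on $[0,1]^d$, with eigenvalues $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$. For an $n$-point design $X$, let $K_X$ be the error covariance of the best linear estimator. It is the reproducing kernel of $\{f\in H(K): f|_X=0\}$. The mean square $L_2$-error is $e(X,K)^2=\sum_k\lambda_k(K_X)$, and the minimax principle gives

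$$\lambda_{n+k}(K)\le\lambda_k(K_X)\le\lambda_k(K).\tag{1.1}$$

The left side is what remains after observing $n$ Karhunen–Loève coefficients.

Ritter, Wasilkowski and Woźniakowski (1995), cited below as RWW, treated tensor products of kernels satisfying the Sacks–Ylvisaker conditions. They showed that the minimal $e(X,K)^2$ is within a constant factor of $\sum_{k>n}\lambda_k(K)$, and they pointed out that strongly asymptotically optimal designs were unknown for $d>1$. Hyperbolic cross designs were studied further by Müller-Gronbach (1998). Volume sampling gives bounds up to constants for general kernels; see Guruswami and Sinop (2012) and Belhadji, Bardenet and Chainais (2020). For $d=1$ a constant is really lost: for Brownian motion the ratio of the two errors tends to $\pi/\sqrt6$.

The worst case is harder, because sparse grids lose a power of $\log n$ there. The asymptotic constants of $a_n(L_2)$ and $a_n(L_\infty)$ were found by Kühn, Sickel and Ullrich (2015) and by Cobos, Kühn and Sickel (2016). After work of Krieg and Ullrich (2021) and Nagel, Schäfer and Ullrich (2022), the order $g_n(L_2)\asymp a_n(L_2)$ was established by Dolbeault, Krieg and Ullrich (2023). Käßemodel, Neumayer and Ullrich (2026) attain it with explicit points. These bounds all contain a constant factor.

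We show that the factor is one. For every $d\ge2$ and $s>1/2$, with $\kappa=2^d\beta_1\cdots\beta_d/(d-1)!$,

$$\begin{aligned} g_n(L_2)&\sim a_n(L_2)\sim\kappa^s\,n^{-s}(\log n)^{(d-1)s},\\ g_n(L_\infty)&\sim a_n(L_\infty)\sim\frac{\kappa^s}{\sqrt{2s-1}}\,n^{1/2-s}(\log n)^{(d-1)s}.\end{aligned}\tag{1.2}$$

The reason is that the Fourier projection onto a hyperbolic cross can be computed, with negligible aliasing, from $1+o(1)$ samples per frequency. One sequence of point sets serves all $s>1/2$.

If $K$ is a product of $d\ge2$ Sacks–Ylvisaker kernels of a common order $r$, we deduce that there are $n$-point designs with

$$\sup_{k\ge1}\frac{\lambda_k(K_{X_n})}{\lambda_{n+k}(K)}\longrightarrow1.\tag{1.3}$$

These designs are strongly asymptotically optimal for the mean square error and for the worst case error on the unit ball of $H(K)$ at once. If the orders differ, and one smoother factor satisfies the boundary conditions of RWW, then the mean square errors of function values and of linear functionals stay a factor apart.

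The proof rests on reusing samples. The $2p$ vertices of a closed axis-parallel path can measure one prescribed functional, and the remaining degrees of freedom would normally be wasted. We turn them into noisy samples for frequencies of very different aspect ratios, suppress the noise, and repeat.

Section 2 collects tools. The construction is carried out in an algebraic model in Section 3 and transferred to the torus in Section 4. Sampling numbers are treated in Section 5 and random fields in Section 6.

**2. Dyadic families and selection lemmas.** Up to the end of Lemma 6 we fix $1/2<s<1$. Functions and measures are real unless stated otherwise.

Suppose that $d$ positive sequences have $\sim c_it$ terms below $t$. Then the number of products of their terms below $t$ is

$$\sim\frac{c_1\cdots c_d}{(d-1)!}\,t(\log t)^{d-1};\tag{2.1}$$

see Karol', Nazarov and Nikitin (2008). Hence the hyperbolic cross $\Gamma_N=\{\xi:\omega(\xi)\le N\}$ has $\sim\kappa N(\log N)^{d-1}$ elements. Let $P_N$ be the Fourier projection onto $\Gamma_N$.

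For a measure $\mu$ on $\mathbb R^d$, $j\in\mathbb N_0^d$ and $k\in\mathbb Z^d$, let $\mu_{j,k}$ be its image under the coordinatewise map $u\mapsto2^{-j}(k+u)$. Put $|j|=\sum j_i$ and

$$\Omega_m=\{(j,k):|j|=m,\ 0\le k_i<2^{j_i}\},\qquad|\Omega_m|\sim\frac{2^mm^{d-1}}{(d-1)!}.$$

We identify $(j,k)$ with a dyadic box of volume $2^{-m}$.

We use two kinds of *families* of functionals on the univariate space $H^s$. A *dyadic* family is $(\mu_{j,k})_{j\ge0,\,0\le k<2^j}$, where $\mu$ is a finite signed measure on $\mathbb R$ with total mass zero and finite first moment. A *single* family is one continuous functional, indexed by $j=k=0$. The *bound* of a family $(\phi_{j,k})$ is the least $A$ with

$$\sum_{j,k}2^{(2s-1)j}\phi_{j,k}(f)^2\le A^2\|f\|_s^2.$$

Bounds are Hilbert space operator norms, so they multiply under tensor products.

LEMMA 1. *Every family has a finite bound. It differs from a finitely supported family of the same kind by a family of arbitrarily small bound.*

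PROOF. For single families, note that point evaluations span a dense subspace of the dual. For a dyadic family put $\hat\mu(t)=\int e^{2\pi itu}d\mu(u)$. Then

$$2^{-j}\sum_k|\mu_{j,k}(f)|^2=\sum_{\rho\bmod2^j}\Big|\sum_{\xi\equiv\rho}\hat f(\xi)\hat\mu(2^{-j}\xi)\Big|^2.\tag{2.2}$$

Choose $\sigma>1/2$ and $\vartheta>0$ with $\sigma+\vartheta<s$. By the Cauchy–Schwarz inequality, (2.2) is at most $C\sum_\xi|\hat f(\xi)\hat\mu(2^{-j}\xi)|^2(1+2^{-j}|\xi|)^{2\sigma}$. Summing geometric series in $j$, we find that the bound is at most $CA$ whenever $|\hat\mu(t)|\le A\min(|t|,|t|^\vartheta)$. This proves finiteness.

Let $\mu'$ be the image of $\mu$ under a map $T$ with finite range and $\int|T(u)-u|\,d|\mu|\le\varepsilon$. Then $|\hat\mu(t)-\hat\mu'(t)|\le C\min(\varepsilon|t|,1)$, so $\mu-\mu'$ has bound $O(\varepsilon^\vartheta)$. □

Let $\mathcal M_d$ be the space of finitely supported measures on $\mathbb R^d$ whose mass on each axis-parallel line is zero. Let $\mathcal M(X)$ be the subspace supported on $X$. We give $\mathcal M_d$ the Hilbertian norm

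$$\|\mu\|^2=\int_{\mathbb R^d}|\hat\mu(t)|^2\prod_i|t_i|^{-2s}\,dt.$$

It has the following properties.

(M1) It is multiplicative under tensor products, and translations act isometrically and continuously. Scaling the coordinates by $w_i$ multiplies $\|\mu\|^2$ by $(w_1\cdots w_d)^{2s-1}$. In particular, the mixed increment over a rectangle has squared norm $C\cdot(\text{area})^{2s-1}$.

(M2) For $\mu,\mu'\in\mathcal M_2$, the inner product of $\mu$ with the image of $\mu'$ under $(u,v)\mapsto z+(wu,v/w)$ tends to zero as $w\to0$ or $w\to\infty$, uniformly in $z$. It also tends to zero if $w=1$ and $|z|\to\infty$. Indeed, in the first case the Fourier transforms concentrate on disjoint sets, and the second case is the Riemann–Lebesgue lemma.

(M3) If $\mu\in\mathcal M([0,1]^d)$, then $|\mu(f)|\le C\|\mu\|\,\|f\|_s$. To see this, multiply $f$ by a smooth cutoff and apply Parseval's identity on $\mathbb R^d$.

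We need three selection results. The first is due to de Hoog and Mattheij (2007); see also Avron and Boutsidis (2013).

LEMMA 2. *Let $A$ be an $n\times P$ matrix of rank $P$, and let $P\le k\le n$. Some submatrix $A_S$ of $k$ rows has rank $P$ and satisfies*

$$\operatorname{tr}(A_S^TA_S)^{-1}\le\frac{n-P+1}{k-P+1}\operatorname{tr}(A^TA)^{-1}.$$

The second is a variant of the barrier argument of Batson, Spielman and Srivastava (2012).

LEMMA 3. *Let $\phi_1,\dots,\phi_n$ be functionals on a Hilbert space with $\sum\|\phi_i\|^2\le\tau$, and let $k\ge1$. There is a set $S$ of at most $k$ indices such that $\sum_i\phi_i(f)^2\le2\tau k^{-1}\|f\|^2$ whenever $\phi_i(f)=0$ for all $i\in S$.*

PROOF. Put $q_t(f)=\|f\|^2-\frac t{2\tau}\sum_i\phi_i(f)^2$. We claim that there is a subspace, defined by at most $t$ of the equations $\phi_i=0$, on which $q_t$ is an equivalent squared norm and the Gram matrix $G$ of the $\phi_i$ with respect to $q_t$ has trace at most $\tau$. The case $t=k$ gives the lemma, and $t=0$ is the hypothesis.

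Assume the claim for $t$. We may suppose $G\ne0$. Some $i$ has $G_{ii}>0$ and $(G^2)_{ii}/G_{ii}\ge\operatorname{tr}G^2/\tau$. Imposing $\phi_i=0$ yields a Gram matrix $0\le G'\le G$ with $\operatorname{tr}G'\le\operatorname{tr}G-\operatorname{tr}G^2/\tau$. On the new subspace $q_{t+1}\ge q_t/2$. The Gram matrix for $q_{t+1}$ is $G'(I-G'/2\tau)^{-1}$, whose trace is at most $\operatorname{tr}G'+\operatorname{tr}G'^2/\tau\le\operatorname{tr}G$. □

The third is the fractional form of the Frankl–Rödl–Pippenger theorem, due to Kahn (1996).

MATCHING THEOREM. *For every $k$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Give the $k$-element subsets $E$ of a finite set weights $t(E)\ge0$. Suppose that the subsets containing any one element have total weight at most $1$, and those containing any two distinct elements have total weight at most $\gamma$. Then there are at least $(1-\varepsilon)\sum t(E)$ pairwise disjoint subsets of positive weight.*

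**3. Patterns in a bivariate model.** Consider points of the plane whose coordinates are sums of digits at widely separated scales, decreasing in the first coordinate and increasing in the second. By (M1), increments over rectangles of very small area are negligible. In the following model they vanish exactly.

A *chain of length $L$* is the set of points $x=(a,b)$, where $a$ and $b$ are vectors of $L$ dyadic rationals. We call $(a_l,b_l)$ the digits in *layer* $l$. The notation $a_{\le l}$, $b_{>l}$ and so on means that the other entries are replaced by zero. A *chain function* has the form

$$F(a,b)=\sum_{l=1}^LF_l(a_{\le l},b_{\ge l})$$

with arbitrary $F_l$. For any cuts $0=l_0<l_1<\dots<l_q=L$, checking each $F_l$ separately gives

$$F(a,b)=\sum_{i=1}^qF(a_{\le l_i},b_{>l_{i-1}})-\sum_{i=1}^{q-1}F(a_{\le l_i},b_{>l_i}).\tag{3.1}$$

The points in the second sum are called *corners*.

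A *cell* $c$ consists of a layer $l$ and values for $a_{<l}$ and $b_{>l}$. Let $\iota_c(u,v)$ be the point with these digits, with $(u,v)$ in layer $l$, and with zeros elsewhere. Put $F^c=F\circ\iota_c$. An *estimate* of a linear functional $\Phi$ from a finite set $X$ is an identity

$$\Phi(F)=\sum_{x\in X}w_xF(x)+\sum_c\epsilon_c(F^c)\quad\text{for all chain functions }F,$$

with finitely many $\epsilon_c\in\mathcal M_2$. Its *squared error* is $\sum_c\|\epsilon_c\|^2$.

A chain can be placed in consecutive layers of a longer chain. We fix the $a$-digits of the earlier layers (the *prefix*) and the $b$-digits of the later layers (the *suffix*), and set the remaining digits to zero. In such a *copy*, chain functions restrict to chain functions and cells correspond to cells, so estimates carry over. Copies in disjoint layers have no common cell. Neither do copies in the same layers with different prefix or suffix.

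The functionals to be measured are *cycles*, that is, measures

$$\nu=\gamma\sum_{i=1}^p(\delta_{u_i}-\delta_{u_{i+1}})\otimes\delta_{v_i},\qquad u_{p+1}=u_1,\quad p\ge2,\quad\gamma>0.\tag{3.2}$$

We require the $u_i$ to be dyadic rationals that are distinct modulo 1, and likewise the $v_i$.

Cycles are dense in $\mathcal M_2$. Indeed, any element is close to a multiple of a sum of measures $(\delta_0-\delta_u)\otimes(\delta_v-\delta_{v'})$, with repetitions allowed. Each of these has the form (3.2) with $(u_1,v_1,u_2,v_2)=(0,v,u,v')$, and concatenating the sequences adds the measures. A small change of one entry adds the increment over a thin rectangle, so the requirements on the $u_i$ and $v_i$ can be met by perturbation.

Fix a cycle $\nu$ and a power $J$ of two. For $h\in\{0,\dots,J-1\}^2$, let $\nu^h$ be the image of $\nu$ under $y\mapsto(h+y)/J$. The *targets* of a cell $c$ are the $J^2$ functionals $F\mapsto\nu^h(F^c)$.

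A *pattern* consists of a chain, a finite point set $X$, a finite nonempty set $\mathcal T$ of cells, and estimates from $X$ of all targets of these cells. Its *yield* is $J^2|\mathcal T|/|X|$. Its *error* is the mean of the squared errors of these estimates.

We first make a pattern insensitive to noise, at almost no cost in yield.

LEMMA 4. *Suppose that a pattern has yield $\theta$ and error $\eta_0$. For every $\delta>0$ there is a pattern with error $\eta_0$ whose estimates use two point sets $W$ and $W_0$ such that:*

(i) *$|W_0|\le\delta|W|$, and there are at least $(1-\delta)\theta|W|$ targets;*

(ii) *the points of $W$ have at most $\delta|W|$ different vectors $a$ and at most $\delta|W|$ different vectors $b$;*

(iii) *the mean of $\sum_{x\in W}w_x^2$ over all targets is at most $\delta$.*

PROOF. Let the given pattern have length $L$ and point set $X$, with $n=|X|$. Choose a large integer $B$ and then a much larger integer $q$. For $\sigma,\tau\in\{0,\dots,B-1\}^q$ and $\mathbf x=(x_1,\dots,x_q)\in X^q$, let $y(\sigma,\tau,\mathbf x)$ consist of $q$ blocks of $L+2$ layers. Block $i$ is

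$$(\langle\sigma_i,x_{i-1}\rangle,0)\ \big|\ x_i\ \big|\ (0,\langle\tau_i,x_{i+1}\rangle).$$

Here $\langle\cdot,\cdot\rangle$ is an injective code with integer values, and $x_0,x_{q+1}$ are fixed.

Apply (3.1) with cuts between the blocks. The $i$th point $y_i$ of the first sum is the point $x_i$ in a copy of the given chain. The prefix of this copy encodes exactly $(\sigma_{\le i},x_{<i})$, and its suffix encodes exactly $(\tau_{\ge i},x_{>i})$. Thus there are $qB^{q+1}n^{q-1}$ different copies. The new pattern has the targets of all of them, $\theta qB^{q+1}n^q$ in total.

The $i$th corner depends only on $(\sigma_{\le i},\tau_{>i},\mathbf x)$. Let $W_0$ consist of all corners and of all $y_i$ with $\sigma_i=0$ or $\tau_i=0$. Then $|W_0|\le3qB^qn^q$.

Fix $\mathbf x$. Put $g_i(\sigma_{\le i},\tau_{\ge i})=F(y_i)$ if $\sigma_i\tau_i\ne0$, and $g_i=0$ otherwise. The unknown values form a vector $g$ of dimension $P\le qB^{q+1}$. Up to values on $W_0$, the sample $F(y(\sigma,\tau,\mathbf x))$ equals

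$$(Ag)(\sigma,\tau)=\sum_{i=1}^qg_i(\sigma_{\le i},\tau_{\ge i}).$$

Let $\Pi_i$ average over $\sigma_{>i}$ and $\tau_{<i}$ and then remove the means in $\sigma_i$ and in $\tau_i$. The $\Pi_i$ are mutually orthogonal projections, and $\Pi_i$ annihilates $g_{i'}$ for $i'\ne i$. A vector in $\mathbb R^B$ with a zero entry retains at least $1/B$ of its squared Euclidean norm when its mean is removed. Hence $|Ag|^2\ge B^{q-3}|g|^2$, and so $\operatorname{tr}(A^TA)^{-1}\le qB^4$.

Lemma 2 gives a set $S$ of $q(B+1)B^q$ pairs $(\sigma,\tau)$ with

$$\operatorname{tr}(A_S^TA_S)^{-1}\le\frac{B^{2q}}{qB^q}\,qB^4=B^{q+4}.$$

Let $W=y(S\times X^q)$, so that $|W|=q(B+1)B^qn^q$. Least squares recovers every $F(y_i)$ exactly from $W$ and $W_0$. The squares of all weights used on $W$ sum to at most $B^{q+4}n^q$.

Now apply the given estimates in every copy. The error remains $\eta_0$. The mean in (iii) is at most $CB^3/q$, where $C$ depends only on the given pattern. Property (i) holds for large $B$. The vector $a$ depends only on $(\sigma,\mathbf x)$ and $b$ only on $(\tau,\mathbf x)$, which gives (ii). □

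PROPOSITION 1. *For every $\eta>0$ and $\theta<(1+5p/J)^{-1}$ there is a pattern with error less than $\eta$ and yield greater than $\theta$.*

PROOF. Let $\theta^*$ be the supremum of the yields of patterns with error less than $\eta$. Sampling the supports of all $\nu^h$ in one cell shows that $\theta^*>0$. Take any such pattern, with yield $\theta$ and error $\eta_0<\eta$. Apply Lemma 4, and let $L$ be the length of the resulting chain.

By (ii), we can list $W$, with repetitions, as $x_{g,h}$ for $1\le g\le G$ and $0\le h<J$, in such a way that the $a$-vector of $x_{g,h}$ depends only on $g$. We can also list it as $x'_{g,h}$ with the $b$-vector depending only on $g$. Here $|W|\le JG\le(1+J\delta)|W|$.

In a chain of length $2L+3$, sample all points

$$y=x_{g,h}\ \big|\ (g,0)\ \big|\ (u,v)\ \big|\ (0,g')\ \big|\ x'_{g',h'},$$

where

$$v=(h'+v_i)/J,\qquad u=(h+u_{i'})/J,\qquad 1\le i\le p,\quad i'\in\{i,i+1\}.$$

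Apply (3.1) with cuts at $L$ and $L+3$. The first sum contains three points.

- The first is $x_{g,h}$ in a *left copy*, whose suffix encodes exactly $(v,g')$. Call the value there $U_i$.
- The second is $\iota_c(u,v)$, where the cell $c$ lies in layer $L+2$ and encodes exactly $(g,g')$.
- The third is $x'_{g',h'}$ in a *right copy*, whose prefix encodes exactly $(g,u)$. Call the value there $V_{i'}$.

Since the $u_i$, and the $v_i$, are distinct modulo 1, there are $pJG$ different copies on each side.

For given $(g,g')$, one corner depends only on $v$ and the other only on $u$. We sample the corners and the points $\iota_c(u,0)$, $\iota_c(0,v)$, $\iota_c(0,0)$. This takes at most $4pJ+1\le5pJ$ points per cell. For every $(g,h,g',h')$ we then know the $2p$ numbers

$$U_i+V_{i'}+\big((\delta_u-\delta_0)\otimes(\delta_v-\delta_0)\big)(F^c).\tag{3.15}$$

In their alternating sum all $U_i$ and $V_{i'}$ cancel, leaving $\gamma^{-1}\nu^{(h,h')}(F^c)$. So the targets of the $G^2$ new cells are measured without error.

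For every $(g,h,g',h')$ we also sample $U_1$ directly. Solving successively around the cycle gives estimates of all $U_i$ and $V_i$. Their error terms lie in the single cell $c$ and have norm at most $C_0=C_0(\nu,J)$.

In each copy we now have an estimate of the value at every point of $W$, and at most $J$ of these estimates have their errors in the same cell. We sample $W_0$ directly in each copy and apply the estimates of Lemma 4. The new error terms and the old ones lie in different cells. By (iii), the error of the whole pattern is at most $\eta_0+JC_0^2\delta$, which is less than $\eta$ for small $\delta$.

The number of points is at most

$$G^2\big((2p+1)J^2+5pJ\big)+2pJG|W_0|\le J^2G^2\,(2p+1+5p/J+2p\delta).$$

The number of targets is at least

$$J^2G^2+2pJG(1-\delta)\theta|W|\ge J^2G^2\Big(1+2p\theta\,\frac{1-\delta}{1+J\delta}\Big).$$

Let $\delta\to0$ and $\theta\to\theta^*$. If $\theta^*$ is finite, we get $\theta^*(2p+1+5p/J)\ge1+2p\theta^*$, that is, $\theta^*\ge(1+5p/J)^{-1}$. □

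**4. Replacing linear functionals by function values.** We now show that in dimension $d\ge2$ a tensor product of dyadic families can be measured with asymptotically one sample per functional. We start with the mean error

$$\operatorname{err}_m(\mu,X)=\frac{2^{(2s-1)m}}{|\Omega_m|}\sum_{(j,k)\in\Omega_m}\operatorname{dist}\big(\mu_{j,k},\mathcal M(X)\big)^2,\qquad\mu\in\mathcal M_d.$$

Its square root is a seminorm in $\mu$, bounded by $\|\mu\|$.

LEMMA 5. *For $\nu\in\mathcal M_2$ and $\varepsilon>0$ there are $Q\in\mathbb N$ and $Z\subset[0,1)^2$ with $|Z|\le(1+\varepsilon)|\Omega_Q|$ and $\operatorname{err}_Q(\nu,Z+\mathbb Z^2)<\varepsilon$.*

PROOF. We may assume that $\nu$ is a cycle. Take $J$ large, and take a pattern $(X,\mathcal T)$ of length $L$ with yield at least $(1+\varepsilon)^{-1}$ and error less than $\eta$. The number $\eta$ will be chosen small in terms of $J$ and $\varepsilon$. Below, $D\to\infty$ and $Q=D^2$. The lemma will be obtained at level $Q'=Q+2\log_2J$.

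*Step 1: Placing a pattern.* For $z\in[0,1)^2$ and integers $D\le j_1<\dots<j_L\le Q-D$ with gaps at least $D$, put

$$\pi(a,b)=z+\Big(\sum_la_l2^{-j_l},\ \sum_lb_l2^{j_l-Q}\Big).$$

For a cell $c$ in layer $l$ we have $\pi\iota_c(u,v)=z+o_c+(2^{-j_l}u,\,2^{j_l-Q}v)$, with an offset $o_c$ independent of $z$.

Given any function $f$ on $\mathbb R^2$, write $f^\pi=f\circ\pi$ and define the chain function

$$F(a,b)=\sum_{l=1}^Lf^\pi(a_{\le l},b_{\ge l})-\sum_{l=1}^{L-1}f^\pi(a_{\le l},b_{>l}).$$

Telescoping gives

$$f^\pi(a,b)-F(a,b)=\sum_{l<L}\big[f^\pi(a,b_{\ge l})-f^\pi(a_{\le l},b_{\ge l})-f^\pi(a,b_{>l})+f^\pi(a_{\le l},b_{>l})\big].$$

On $X$, each bracket is an increment over a rectangle of area $O(2^{-Q-D})$. On the range of any $\iota_c$, all brackets vanish.

Each estimate of the pattern therefore becomes an identity between measures on $\mathbb R^2$. It expresses the image of a target as an element of $\mathcal M(\pi X)$, plus the images of the $\epsilon_c$, plus a bounded combination of these small increments. Different cells lie in different layers or have a relative displacement tending to infinity. By (M1) and (M2), the mean squared distance of the images of the targets from $\mathcal M(\pi X)$ is at most $(\eta+o(1))2^{-(2s-1)Q}$, uniformly in the placement.

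Let $\delta$ be a small negative power of two, and require of the fractional parts that

$$\{2^{j_l}z_1\}<\delta,\qquad\{2^{Q-j_l}z_2\}<\delta\qquad(1\le l\le L).\tag{4.1}$$

For $c\in\mathcal T$ in layer $l$, let $R_c\in\Omega_Q$ be the dyadic rectangle with sides $2^{-j_l}$ and $2^{j_l-Q}$ that contains $z+o_c$ modulo 1. For large $D$ the $R_c$ are distinct, and the coordinates of $o_c$ are multiples of these sides. So, modulo $\mathbb Z^2$, the images of the targets of $c$ are the $J^2$ measures $\nu_{j,k}$ of level $Q'$ obtained by subdividing $R_c$, up to a relative shift of at most $\delta$. We fix $\delta$ so that this shift is negligible. Then these $\nu_{j,k}$, for $c\in\mathcal T$, have mean squared distance at most $2\eta\,2^{-(2s-1)Q}$ from $\mathcal M(\pi X+\mathbb Z^2)$.

*Step 2: A random placement.* Put $j_l=j_0+2Dl+\zeta_l$. Here $j_0$ is uniform on $\{0,\dots,Q-2D(L+1)\}$, the $\zeta_l$ are uniform on $\{1,\dots,D\}$, and all are independent. Given $\mathbf j=(j_l)$, let $z$ be uniform subject to (4.1), which prescribes disjoint blocks of binary digits. We claim:

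(a) each $R_c$ is asymptotically uniform on $\Omega_Q$ in total variation;

(b) for $c\ne c'$, $\Pr(R_c=R,\,R_{c'}=R')=O(D^{-1}|\Omega_Q|^{-1})$ uniformly in $R$ and $R'$.

Let $c$ lie in layer $l$. Given $\mathbf j$, the lower left corner $y$ of $R_c$ has the following density with respect to the uniform law on its grid:

$$\rho_{\mathbf j}(y)=\delta^{1-L}\prod_{l'<l}\mathbf 1\big[\{2^{j_{l'}}(y_1-o_{c,1})\}<\delta\big]\prod_{l'>l}\mathbf 1\big[\{2^{Q-j_{l'}}(y_2-o_{c,2})\}<\delta\big].$$

Fix $j_0$ and $j_l$, and draw the other entries twice independently, obtaining $\mathbf j$ and $\mathbf j'$. With probability $1-o(1)$, we have $|j_{l'}-j'_{l'}|\ge\sqrt D$ for all $l'\ne l$. In that case, in each coordinate, $\rho_{\mathbf j}\rho_{\mathbf j'}$ is a product of periodic indicators of intervals whose periods have ratios at least $2^{\sqrt D}$. Hence its mean over $y$ is $1+o(1)$. Since $\rho_{\mathbf j}\le\delta^{1-L}$, the density averaged over $\mathbf j$ tends to $1$ in mean square. As $j_l$ is asymptotically uniform on $\{0,\dots,Q\}$, (a) follows.

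For (b), let $l'$ be the layer of $c'$ if this differs from $l$. Otherwise let $l'$ be a layer in which the digits of $c$ and $c'$ differ. The rectangle $R$ determines $j_l$. Given $j_0$ and the other $\zeta$'s, the pair $(R,R')$ determines $j_{l'}$. This is clear in the first case. In the second, both coordinates of $o_c-o_{c'}$ lie in $(-1/2,1/2)$, and one of them is strictly monotone in $j_{l'}$. So $\mathbf j$ is compatible with $(R,R')$ with probability $O(1/(QD))$. Finally, $\Pr(R_c=R\mid\mathbf j)\le\delta^{1-L}2^{-Q}$, which proves (b).

*Step 3: Packing.* Give a set $E\subset\Omega_Q$ the weight $|\Omega_Q||\mathcal T|^{-1}\Pr(\{R_c\}_{c\in\mathcal T}=E)$. Let $\deg R$ be the total weight of the sets containing $R$. By (a), $\sum_R|\deg R-1|=o(|\Omega_Q|)$. Divide the weight of $E$ by $\max(1,\max_{R\in E}\deg R)$. This lowers the total weight by at most $\sum_R(\deg R-1)_+$.

By (b), the Matching Theorem applies. It gives placements with disjoint sets $\{R_c\}$ that cover all but $o(|\Omega_Q|)$ rectangles. Let $Z$ be the union of their sets $\pi X$ modulo 1. Then

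$$|Z|\le|X|\,|\Omega_Q|/|\mathcal T|\le(1+\varepsilon)J^2|\Omega_Q|\le(1+\varepsilon)|\Omega_{Q'}|.$$

All but a fraction $o(1)$ of $\Omega_{Q'}$ is covered, so $\operatorname{err}_{Q'}(\nu,Z+\mathbb Z^2)\le2\eta J^{4s-2}+o(1)$. □

PROPOSITION 2. *Let $d\ge2$ and $\mu=\mu^1\otimes\dots\otimes\mu^d$ with $\mu^i\in\mathcal M_1$. There are sets $X_m\subset[0,1]^d$ with $|X_m|\le(1+o(1))|\Omega_m|$ and $\operatorname{err}_m(\mu,X_m)\to0$.*

PROOF. We use induction on $d$. For $d=1$ the assertion holds for the particular measures $\Delta^y=\delta_{y+1}-\delta_y$ with $0\le y<1$: take the grid $\{2^{-m}(y+k):0\le k<2^m\}$. This case suffices to start the induction.

Write $\mu=\nu\otimes\mu'$ with $\nu=\mu^1\otimes\mu^2$, and take $Q$ and $Z$ from Lemma 5. Let $A_i$ average $R$ consecutive integer translates in direction $i$. For $w\in\mathcal M(Z+\mathbb Z^2)$, the measure $(I-A_1)(I-A_2)w$ is a combination of integer translates of the measures $\Delta^{y_1}\otimes\Delta^{y_2}$, $y\in Z$. It tends to $w$ as $R\to\infty$, by dominated convergence. We may therefore fix approximants in Lemma 5 that are finite combinations of these translates.

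For $(j,k)\in\Omega_m$, write $j=j'+(e,Q-e,0,\dots,0)$, where $0\le e\le Q$ and $Q+1$ divides $j'_1$. If $j_2'\ge0$, then

$$\mu_{j,k}=(\nu_{(e,Q-e),k''}\otimes\mu')_{j',k'},\qquad(j',k')\in\Omega_{m-Q},$$

where $((e,Q-e),k'')$ runs through the bivariate set $\Omega_Q$. Inserting the approximants, we approximate the $\mu_{j,k}$, with normalized mean squared error at most $\varepsilon\|\mu'\|^2$, by bounded combinations of

$$(\Delta^{y_1}\otimes\Delta^{y_2}\otimes\mu')_{j',k'+h},\qquad y\in Z,\quad h\in\mathbb Z^2\times\{0\}\text{ bounded}.\tag{4.2}$$

We discard the indices for which $j'_2<0$, or for which some $k_i'+h_i$ with $i\le2$ leaves $[0,2^{j'_i}-2]$. They form a fraction $O(1/m)$ of $\Omega_m$.

Let $X_n(y)$ be the $(d-1)$-dimensional designs for $\Delta^{y_2}\otimes\mu'$ given by the induction hypothesis. Let $X$ be the union, over $y\in Z$ and multiples $j'_1\le m-Q$ of $Q+1$, of

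$$\{2^{-j'_1}(y_1+i):0\le i<2^{j'_1}\}\times X_{m-Q-j'_1}(y).$$

By multiplicativity of the norm, the normalized mean squared distance of the measures (4.2) from $\mathcal M(X)$ tends to zero. Hence $\limsup_m\operatorname{err}_m(\mu,X)\le\varepsilon\|\mu'\|^2$. Moreover,

$$|X|\le(1+o(1))\,\frac{|Z|\,2^{m-Q}m^{d-1}}{(Q+1)(d-1)!}\le(1+\varepsilon+o(1))|\Omega_m|.$$

Let $\varepsilon$ tend to zero slowly. □

We now pass from the mean error to the worst case.

PROPOSITION 3. *Let $d\ge2$, let $(\phi_{j,k})$ be a tensor product of $d$ families, and let $\varepsilon>0$. For all large $m$ there is a set $X\subset\mathbb T^d$ with $|X|\le(1+\varepsilon)|\Omega_m|$ such that*

$$\sum_{|j|=m}\sum_k\phi_{j,k}(f)^2\le\varepsilon\,2^{-(2s-1)m}\|f\|_s^2\qquad\text{whenever }f|_X=0.$$

*If one of the families is single, $\varepsilon|\Omega_m|$ points suffice.*

PROOF. By Lemma 1 we may assume that the families are finitely supported. If one is single, there are only $O(2^mm^{d-2})$ functionals at level $m$, and we sample their supports.

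Otherwise $\phi_{j,k}=\mu_{j,k}$ with $\mu$ as in Proposition 2. Add to $X_m$ the supports of the $O(|\Omega_m|/m)$ measures $\mu_{j,k}$ that are not supported in $[0,1]^d$. By (M3), the squared norms of the $\phi_{j,k}$, restricted to the functions vanishing on this set, sum to $\tau=o(2^{-(2s-1)m}|\Omega_m|)$. Apply Lemma 3, selecting at most $\lceil\varepsilon'|\Omega_m|\rceil$ functionals, and add their supports. The supports have bounded size, so a small fixed $\varepsilon'$ gives the assertion. □

**5. Sampling numbers for mixed Sobolev spaces.** Proposition 3 can be used at any bounded number of levels. Frequencies far below the boundary of the hyperbolic cross need a separate argument. It is on these frequencies that sparse grids lose their logarithmic factor.

We correct a sparse grid by digital nets on dyadic blocks of levels. This device, and the quadrature estimate behind (5.3), appear in Käßemodel, Neumayer and Ullrich (2026), where they give the optimal order. To make both the cost and the error negligible, we treat the smallest blocks by Proposition 3.

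LEMMA 6. *Let $d\ge2$ and $\varepsilon>0$. There is $\delta>0$ such that, for all large $m$, some set $X$ of at most $\varepsilon|\Omega_m|$ points satisfies $\|P_{\delta2^m}f\|_2\le\varepsilon2^{-sm}\|f\|_s$ whenever $f|_X=0$.*

PROOF. On $[0,1)$ let $T_jf(x)=f(2^{-j}\lfloor2^jx\rfloor)$, and let $E_j$ average over dyadic intervals of length $2^{-j}$. Put $T_{-1}=E_{-1}=0$. In $d$ variables let

$$E_j=\bigotimes_iE_{j_i},\qquad S_j=\bigotimes_i(T_{j_i}-T_{j_i-1}),\qquad D_j=\bigotimes_i(E_{j_i}-E_{j_i-1}).$$

Lemma 1, for $\delta_{1/2}-\delta_0$ and for the Haar function, gives

$$\sum_j2^{2s|j|}\big(\|S_jf\|_2^2+\|D_jf\|_2^2\big)\le C\|f\|_s^2.\tag{5.1}$$

The function $S_jf$ is constant on the dyadic boxes of shape $j$. So $f=\sum_jS_jf$ converges absolutely and uniformly, and $D_uf=\sum_{j\ge u}D_uS_jf$.

Let $m_0=m-i_0$, with a constant $i_0$ chosen later. We include in $X$ the grids $2^{-j}\mathbb Z^d$ with $|j|=m_0$, at most $|\Omega_{m_0}|$ points. From now on $S_jf=0$ for $|j|\le m_0$.

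*Step 1: Tubes.* A *shape* consists of a direction $i$ and powers of two $\ell_h$ for $h\ne i$. Put $\ell=\max\ell_h$ and $w=\prod\ell_h$. A *tube* of this shape with apex $p\in\mathbb N_0^d$ is

$$I=\{j\ge p:\ j_h<p_h+\ell_h\text{ for }h\ne i\},$$

where $p_h\equiv-1\pmod{\ell_h}$ for $h\ne i$ and $p_i\equiv-1\pmod\ell$. Put $S_I=\sum_{j\in I}S_j$. By telescoping, each value of $S_If$ is a signed sum of at most $2^d$ values of $f$.

For an integer $t\ge0$, let $t^{(\ell)}$ be the least integer $\ge t$ that is congruent to $-1$ modulo $\ell$. The intervals $[t^{(\ell)},t^{(2\ell)})$, $\ell=1,2,4,\dots$, partition $[t,\infty)$, and each has length $0$ or $\ell$. Partition every coordinate of the cone $\{j\ge u\}$ in this way. Classify $j$ by the first direction in which its interval is longest and by its intervals in the other directions. This splits the cone into tubes, at most one of each shape, with $p\ge u$ and $|p|\le|u|+(d+1)\ell$.

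If $|p|\le m_0-d\ell$, increasing $p_i$ by $\ell$ does not change $S_If$. For $|u|\le m_0$ we may therefore use only *active* tubes, by which we mean those with

$$m_0-d\ell<|p|\le m_0+(d+1)\ell.$$

For each shape, at most $2d+1$ active tubes have the same cross section. Put $H=\sum_{|u|\le m_0}D_u$. The $D_u$ are mutually orthogonal projections, and $D_u=D_uE_p$ for $p\ge u$. Hence

$$\|Hf\|_2\le\sum_{\text{shapes}}\Big(\sum_{I\text{ active}}\|E_pS_If\|_2^2\Big)^{1/2}.\tag{5.2}$$

*Step 2: Shapes with $w>w_0$.* Fix $\vartheta$ with $1/(2s)<\vartheta<1$, and put $M=m+\lceil\vartheta\log_2w\rceil$. There is $t=t(d)$ such that, for every $M$, some set of $2^{M+t}$ points has exactly $2^t$ points in each dyadic box of volume $2^{-M}$; see Niederreiter (1987). For every active tube with $|p|\le M$, add to $X$ at most $2^{d+M+t}$ points that force $S_If$ to vanish on such a net.

For these tubes $\ell_h\le p_h+1\le M+1$, which implies $M\le2m$ when $m$ is large. They have at most $(M+1)^{d-1}/w$ cross sections. So the shape costs at most $Cw^{\vartheta-1}|\Omega_m|$ points.

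Let $\tilde E_p$ be the analogue of $E_p$ that averages over the net points. For $j\in I$ with $|j|\le M$ we have $\tilde E_pS_jf=E_pS_jf$. For $|j|>M$, a box of shape $j$ contains at most $2^t$ net points, whence $\|\tilde E_pS_jf\|_2^2\le2^{|j|-M}\|S_jf\|_2^2$. Since $\tilde E_pS_If=0$,

$$\|E_pS_If\|_2\le2\sum_{j\in I,\ |j|>M}2^{(|j|-M)/2}\|S_jf\|_2.\tag{5.3}$$

This holds trivially if $|p|>M$. A tube has at most $w$ elements at each level, so

$$\|E_pS_If\|_2^2\le Cw\,2^{-2sM}\sum_{j\in I}2^{2s|j|}\|S_jf\|_2^2.$$

By (5.1), the shape contributes at most $Cw^{1/2-s\vartheta}2^{-sm}\|f\|_s$ to (5.2).

Both exponents of $w$ are negative, and the constants do not depend on $i_0$. We fix $w_0$ so large that all shapes with $w>w_0$ together cost at most $\varepsilon|\Omega_m|/2$ points and contribute at most $\varepsilon2^{-sm}\|f\|_s/4$.

*Step 3: Shapes with $w\le w_0$.* The values of $E_pS_If$ are tensor products of univariate functionals. If $p_h=0$, the factor in direction $h$ is $f(0)$ or $\int f$. If $p_h\ge1$, the factor on the interval numbered $2k+e$, with $e\in\{0,1\}$, is $\mu_{p_h-1,k}$. Here $\mu+\delta_0$ is the uniform distribution on $2^{-\ell_h}\mathbb Z\cap[e/2,(e+1)/2)$, or on that whole interval if $h=i$.

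The number of products of families that occur is bounded in terms of $w_0$, and so is the distance of their levels from $m_0$. By Proposition 3, $C(w_0)|\Omega_{m_0}|$ points reduce the contribution of these shapes to $o(2^{-sm_0})\|f\|_s$. We fix $i_0$ so that these points and the sparse grid number at most $\varepsilon|\Omega_m|/2$. For large $m$ we then have $\|Hf\|_2\le\varepsilon2^{-sm}\|f\|_s/2$.

Finally, let $g=P_{\delta2^m}f$. Applying (5.1) to both $f$ and $g$ gives

$$\|g\|_2^2=\langle f,g\rangle\le\|Hf\|_2\|g\|_2+C2^{-2sm_0}\|f\|_s\|g\|_s.$$

Since $\|g\|_s\le(\delta2^m)^s\|g\|_2$, it suffices to take $C2^{2si_0}\delta^s\le\varepsilon/2$. □

THEOREM 1. *Let $d\ge2$. There are numbers $\varepsilon_N\to0$ and sets $X_N\subset\mathbb T^d$ with $|X_N|\le(1+\varepsilon_N)|\Gamma_N|$ that have the following property. For every $s>1/2$ and all $N\ge N_0(s)$,*

$$\|P_Nf\|_2\le\varepsilon_NN^{-s}\|f\|_s\qquad\text{for all }f\in H^s\text{ vanishing on }X_N.\tag{5.4}$$

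PROOF. First fix $s<1$ and $\varepsilon>0$, and let $2^m\le N<2^{m+1}$. Then $|\Omega_m|\asymp|\Gamma_N|$. By Lemma 6, for some $\delta>0$ the frequencies in $\Gamma_{\delta N}$ are handled, with cost $O(\varepsilon)|\Gamma_N|$ and error $O(\varepsilon)N^{-s}\|f\|_s$. It remains to treat $\Gamma_N\setminus\Gamma_{\delta N}$.

Let $A$ be a large integer and put $t_q=(1-1/A)q$. The intervals $2^j[t_q,t_{q+1})$, with $j\ge0$ and $A\le q<2A$, partition $[t_A,\infty)$. Choose a smooth function $\psi_q$ that equals $1$ on $[t_q,t_{q+1}]$ and is supported in an interval of length less than $1$. Let $\mu^q$ be the complex measure with $\hat\mu^q=\psi_q$. Its real and imaginary parts generate dyadic families.

For $\mu^q$ and its conjugate, each inner sum in (2.2) has at most one nonzero term. For a vector $q=(q_1,\dots,q_d)$, consider the region

$$B_{q,j}=\{\xi\in\mathbb R^d:\ |\xi_i|\in2^{j_i}[t_{q_i},t_{q_i+1})\text{ for all }i\}.$$

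It follows that $\sum_{\xi\in B_{q,j}\cap\mathbb Z^d}|\hat f(\xi)|^2$ is at most $C2^{-|j|}\sum\sum_k\phi_{j,k}(f)^2$. The outer sum is over the $2^d$ tensor products of real and imaginary parts.

Choose $R\ge t_A$ so that $\omega_i(\xi)\ge(1-1/A)|\xi|/\beta_i$ for $|\xi|\ge R$. Consider the pairs $(q,m')$ for which some $B_{q,j}$ with $|j|=m'$ contains a frequency in $\Gamma_N\setminus\Gamma_{\delta N}$ with all $|\xi_i|\ge R$. Their number is bounded, and so is $|m'-m|$. For each pair, apply Proposition 3 at level $m'$ to the $2^d$ products. The Fourier coefficients in question then have $\ell_2$-norm $o(N^{-s})\|f\|_s$, and the cost is $(1+o(1))\sum_{(q,m')}2^d|\Omega_{m'}|$.

The regions $B_{q,j}$ belonging to these pairs are disjoint and have volume $(1-1/A)^d2^{d+m'}$. They lie in

$$\Big\{\xi:\ |\xi_i|\ge1,\ \prod_i|\xi_i|\le(1+O(1/A))\,\beta_1\cdots\beta_dN\Big\}.$$

Comparing volumes shows that the cost is at most $(1+O(1/A)+o(1))|\Gamma_N|$.

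For frequencies with some $|\xi_i|<R$, use in those directions the single families given by the real and imaginary parts of the $\xi_i$th Fourier coefficient. This requires boundedly many further applications of Proposition 3, each of cost $o(|\Gamma_N|)$.

We have proved (5.4) for each fixed $s<1$. A diagonal argument gives sets $X_N$ for which it holds with exponents $s_N\to1/2$. For $s\ge s_N$,

$$N^{-s_N}\|f\|_{s_N}\le\|P_Nf\|_2+N^{-s}\|f\|_s.$$

Absorbing the first term gives (5.4) for $s$, with $\varepsilon_N/(1-\varepsilon_N)$ in place of $\varepsilon_N$. □

COROLLARY 1. *For $d\ge2$ and $s>1/2$ the asymptotic equivalences* (1.2) *hold.*

PROOF. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the numbers $\omega(\xi)^{-s}$. By (2.1),

$$\sigma_n\sim\big(\kappa(\log n)^{d-1}/n\big)^s,\qquad\sum_{k>n}\sigma_k^2\sim\frac{n\sigma_n^2}{2s-1}.$$

We have $a_n(L_2)=\sigma_{n+1}$. Also $a_n(L_\infty)^2\ge\sum_{k>n}\sigma_k^2$, because the reproducing kernel of a subspace of codimension $n$ has at least this trace.

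Choose $N$ with $|X_N|\le n$ and $|\Gamma_N|\sim n$. Minimal norm interpolation on $X_N$ is linear. For an element of the unit ball, its residual $f$ vanishes on $X_N$ and satisfies $\|f\|_s\le1$. By (5.4),

$$\|f\|_2\le(1+\varepsilon_N)N^{-s},\qquad\|f\|_\infty\le\varepsilon_N|\Gamma_N|^{1/2}N^{-s}+\Big(\sum_{\xi\notin\Gamma_N}\omega(\xi)^{-2s}\Big)^{1/2}.$$

Since $N^{-s}\sim\sigma_n$, these match the lower bounds. □

REMARK 1. The patterns of Section 3 are very large, and we obtain no rate for $\varepsilon_N$. The function values are assumed exact, and no bound on the amplification of measurement errors is claimed.

**6. Optimal designs under Sacks–Ylvisaker conditions.** Let $K=K_1\otimes\dots\otimes K_d$, where $K_j$ satisfies the Sacks–Ylvisaker conditions (A), (B) and (C) of order $r_j$, as stated in Section 3 of RWW. Let $\alpha_j>0$ be the function in (B), that is, the jump of $K_j^{(r_j+1,r_j)}$ across the diagonal. Write $s_j=r_j+1$, and let $W^{s_j}$ be the $L_2$-Sobolev space on $[0,1]$. We use three facts from RWW.

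(F1) $H(K_j)$ is a closed subspace of finite codimension in $W^{s_j}$, with an equivalent norm. See their Theorem 1 and the proof of their Corollary 2.

(F2) On a closed subspace of finite codimension in $H(K_j)$,

$$\Big|\,\|f\|_{K_j}^2-\int_0^1(f^{(s_j)})^2/\alpha_j\,\Big|\le C\|f\|_{K_j}\|f^{(r_j)}\|_2.$$

This follows from the formulas for $\gamma_1$ and $\gamma_2$ and the identity $UU^*=I$ in the proof of their Theorem 1.

(F3) If $K_j^{(0,k)}(\cdot,0)=0$ for all $k<r_j$, then $H(K_j)$ contains every function in $W^{s_j}$ that vanishes near $0$ and $1$. See their Corollary 1.

By compactness, the two quadratic forms in (F2) agree up to a factor $1\pm\varepsilon$ on a subspace of finite codimension. Weyl's law for ordinary differential operators therefore gives

$$\#\{k:\lambda_k(K_j)\ge N^{-2s_j}\}\sim c_jN,\qquad c_j=\frac1\pi\int_0^1\alpha_j^{1/(2s_j)}.\tag{6.1}$$

THEOREM 2. *Let $d\ge2$ and $r_1=\dots=r_d=r$. There are $n$-point designs $X_n$ satisfying* (1.3). *In particular, with $\kappa_K=c_1\cdots c_d/(d-1)!$,*

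$$\inf_{|X|=n}e(X,K)\sim e(X_n,K)\sim\frac{\kappa_K^{\,r+1}}{\sqrt{2r+1}}\,n^{-r-1/2}(\log n)^{(d-1)(r+1)}.$$

*The minimal worst case $L_2$-error of $n$ function values on the unit ball of $H(K)$ is asymptotic to $(\kappa_K(\log n)^{d-1}/n)^{r+1}$, and the same designs attain it.*

PROOF. Put $s=r+1$. By (6.1) and (2.1), $\lambda_n(K)\sim(\kappa_K(\log n)^{d-1}/n)^{2s}$. In view of (1.1), it suffices to prove (1.3).

Fix $\varepsilon>0$ and consider one factor $K_j$. Cover $[0,1]$ by finitely many short intervals $[t_\iota,t_\iota+h_\iota]$ with small overlaps, the two end intervals being very short. Take smooth functions $\chi_\iota$ on $[0,1]$, supported in these intervals, with $\sum\chi_\iota^2=1$. Define periodic functions by

$$U_\iota f(y)=h_\iota^{1/2}(\chi_\iota f)(t_\iota+h_\iota y),\qquad0\le y\le1,$$

for the inner intervals, and by

$$U_\iota f(y)=(2h_\iota)^{1/2}(\chi_\iota f)(t_\iota+h_\iota\sin^2\pi y)$$

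for the end intervals. A change of variables shows that

$$\|f\|_2^2\le\sum_\iota\|U_\iota f\|_2^2\tag{6.2}$$

for all continuous $f$. The chain rule and the same change of variables give

$$(2\pi\beta_\iota)^{-s}\|(U_\iota f)^{(s)}\|_2\le\|\chi_\iota f^{(s)}\alpha_j^{-1/2}\|_2+C\|f\|_{C^r}.$$

Here $2\pi\beta_\iota=h_\iota\max\alpha_j^{1/(2s)}$ for an inner interval, with the maximum taken over that interval. For an end interval, $\beta_\iota$ is $h_\iota$ times a constant depending only on $r$ and $\max\alpha_j$. We choose the cover so that $2\sum\beta_\iota\le(1+\varepsilon)c_j$.

The embedding $W^s\subset C^r$ is compact. By (F2), the operator

$$f\longmapsto\big(|\xi/\beta_\iota|^s\,\widehat{U_\iota f}(\xi)\big)_{\iota,\xi}$$

from $H(K_j)$ to $\ell_2$ is thus the sum of an operator of norm at most $1+\varepsilon$ and one of finite rank. Its part with $|\xi|\ge R$ has norm at most $1+2\varepsilon$ when $R$ is large. Let $\omega_\iota(\xi)=|\xi|/\beta_\iota$ for $|\xi|\ge R$, and let $\omega_\iota$ be a sufficiently small positive constant otherwise. For the norms $\|\cdot\|_{s,\iota}$ with these weights,

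$$\sum_\iota\|U_\iota f\|_{s,\iota}^2\le(1+3\varepsilon)^2\|f\|_{K_j}^2.\tag{6.3}$$

Inequalities (6.2) and (6.3) tensorize. From now on $\iota=(\iota_1,\dots,\iota_d)$, and the constant in (6.3) becomes $(1+3\varepsilon)^{2d}$. Let $\Gamma_N^\iota$ be the hyperbolic cross for the weight with index $\iota$. Then

$$\tilde n(N):=\sum_\iota|\Gamma_N^\iota|\sim\tilde\kappa N(\log N)^{d-1},\qquad\tilde\kappa\le(1+\varepsilon)^d\kappa_K.$$

Apply Theorem 1 for every $\iota$. Each value of $U_\iota f$ is a multiple of one value of $f$. We obtain a design $X$ of at most $(1+o(1))\tilde n(N)$ points such that, if $f|_X=0$, all $U_\iota f$ satisfy (5.4). Given $n$, choose $N$ with $\tilde n(N)\sim n$ and $|X|\le n$, and add arbitrary points to reach $n$.

Let $N'\ge N$. Suppose that $f|_X=0$ and that the Fourier coefficients of each $U_\iota f$ vanish on $\Gamma_{N'}^\iota\setminus\Gamma_N^\iota$. Then

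$$\|f\|_2^2\le(1+3\varepsilon)^{2d}\big(\varepsilon_N^2N^{-2s}+N'^{-2s}\big)\|f\|_K^2.$$

By the minimax principle, the factor on the right bounds $\lambda_k(K_X)$ for $k>\tilde n(N')-\tilde n(N)$.

For $k\le n/\varepsilon$, take the largest integer $N'$ with this property. Then $\tilde n(N')\sim n+k$ and $N'/N$ is bounded. Therefore $\lambda_k(K_X)\le(1+O(\varepsilon))\lambda_{n+k}(K)$, uniformly in such $k$, for large $n$. For $k>n/\varepsilon$ the same bound follows from $\lambda_k(K_X)\le\lambda_k(K)$. Let $\varepsilon$ tend to zero slowly. □

The assumption of equal orders cannot be dropped.

THEOREM 3. *Let $d\ge2$. Suppose that $r_d>\min_jr_j$ and that $K_d^{(0,k)}(\cdot,0)=0$ for all $k<r_d$. Then*

$$\liminf_{n\to\infty}\ \frac{\inf_{|X|=n}e(X,K)^2}{\sum_{k>n}\lambda_k(K)}>1.$$

PROOF. Write $\lambda_k=\lambda_k(K)$, $K'=K_1\otimes\dots\otimes K_{d-1}$ and $\varrho=1/(2\min_js_j)$. Let $d_*$ be the number of factors of minimal order. By (6.1) and (2.1), their product has $\sim ct^\varrho(\log t)^{d_*-1}$ eigenvalues above $1/t$. By dominated convergence, each smoother factor $K_j$ multiplies this count asymptotically by $\sum_l\lambda_l(K_j)^\varrho<\infty$. So the counting functions of $K$ and $K'$ are regularly varying and of the same order.

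Suppose that the ratio in the theorem tends to $1$ along a sequence of designs $X$. Let $\varphi_k$ be product eigenfunctions of $K$, orthonormal in $H(K)$. Let $\Pi_n$ be the projection onto the first $n$ of them, and let $\Pi$ be the projection onto the span of the $K(\cdot,x)$, $x\in X$. With $\pi_k=\|\Pi\varphi_k\|_K^2$ we have $\sum\pi_k\le n$ and $e(X,K)^2=\sum\lambda_k(1-\pi_k)$. Thus

$$\sum_{k\le n}(\lambda_k-\lambda_n)(1-\pi_k)+\sum_{k>n}(\lambda_n-\lambda_k)\pi_k\le e(X,K)^2-\sum_{k>n}\lambda_k=o(n\lambda_n).$$

By regular variation, $|\lambda_k-\lambda_n|\ge c(\varepsilon)\lambda_n$ for $|k-n|>\varepsilon n$. Hence, in the Hilbert–Schmidt norm,

$$\|\Pi-\Pi_n\|_{\rm HS}^2=\sum_{k\le n}(1-\pi_k)+\sum_{k>n}\pi_k=o(n).$$

Let $M$ be multiplication by $g(t_d)$, where $g$ is smooth with compact support in $(0,1)$. By (F1) and (F3), $M$ is bounded on $H(K)$. It preserves vanishing on $X$, so $\Pi M(I-\Pi)=0$. Therefore

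$$\|\Pi_nM(I-\Pi_n)\|_{\rm HS}^2=o(n).\tag{6.4}$$

Let $\psi_l$ be the eigenfunctions of $K_d$, with eigenvalues $\mu_l$. Those with $\mu_l<\mu_1$ span a closed subspace of finite codimension in $W^{s_d}$, so they cannot all vanish on an interval. Hence we can choose $l$ and $g$ with $\mu_l<\mu_1$ and

$$\langle g\psi_l,\psi_1\rangle_{K_d}=\mu_1^{-1}\int_0^1g\,\psi_l\psi_1\ne0.$$

Every eigenvalue $\lambda'$ of $K'$ with $\lambda'\mu_l<\lambda_n<\lambda'\mu_1$ gives a matrix entry of $\Pi_nM(I-\Pi_n)$ equal to this number. By regular variation there are at least $cn$ such eigenvalues, for some $c>0$. This contradicts (6.4). □

REMARK 2. If all factors satisfy the boundary conditions in (F3) and $d\ge2$, then Theorems 2 and 3 give a dichotomy. The constant in Corollary 3 of RWW, which compares function values with arbitrary linear observations in the mean square sense, can be taken to be $1+o(1)$ exactly when all orders are equal. We do not determine the optimal constant for unequal orders.
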